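\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diam}{diam}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{center}
{\bfseries\LARGE Guided development: A pointwise\\proof of convergence\par}
\vspace{0.2in}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Guided development improves a program by revising it on the problems where it performs worst. Li and Mou proved that an idealized form of this procedure decreases the worst-case loss over a Kullback--Leibler (KL) ball and converges at rate $O(1/T)$. We give a simpler, self-contained proof of their theorem in full. The central estimate follows by integrating one classical inequality between three real numbers, itself proved in one line. This replaces the change of reference measure, the variational entropy inequality, and the exponential-moment bound of the original argument. A separate example shows that the constant in the theorem's stabilization condition cannot be lowered.
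\end{abstract}

\section{Introduction}
\label{sec:introduction}

An agent that writes numerical programs can learn from the problems on which those programs fail.
The Generator--Agent--Verifier environment of \citet{li2026gav} supplies such problems for partial differential equations by tilting a learned problem distribution toward large errors.
Their main theorem concerns an idealized loop, called \emph{guided development}, that alternates an exact tilt with a proximal update of the program.
A proof of this theorem has to handle three features:
\begin{itemize}
    \item \textbf{A moving distribution:} Each update changes which problems are hardest, so progress on the current problems need not lower the worst-case loss.
    \item \textbf{Weak regularity:} Only the worst-case loss is convex. The individual losses are merely bounded and Lipschitz, and the problem space is arbitrary.
    \item \textbf{An exact threshold:} The condition on the proximal parameter leaves no room for estimates that lose a constant factor.
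\end{itemize}

The only earlier proof known to us is that of \citet{li2026gav}.
Most of its work lies in their Lemma~1, which bounds the worst-case loss by the current guided loss plus a quadratic term.
They prove the lemma in three stages.
First, they rewrite the KL constraint with the current tilt as the reference measure.
Next, they introduce a second tilted law to pass to an exponential moment.
Finally, they bound this moment by differentiating its logarithm twice and estimating a variance along a further family of tilts.

This note makes two contributions:
\begin{itemize}
    \item We replace all three stages by the integral of one scalar inequality. The resulting proof uses no exponential-moment estimate, no auxiliary tilts, and no differentiation under an expectation. The scalar inequality is classical and the concluding optimization argument is standard (Section~\ref{sec:related}); both are proved here.
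    \item We show by example that the threshold for monotone descent is sharp. The example plays no part in the convergence proof.
\end{itemize}

\section{Problem setup}
\label{sec:task}

\paragraph{Inputs.}
We work in the setting of \citet[Section~3.3]{li2026gav}, which has three components:
\begin{enumerate}
\item \textbf{Objective.}
Let $\widehat P$ be a probability distribution on a measurable space of problems.
The program with parameter $\theta\in\Theta\subset\mathbb R^d$ incurs a measurable loss $\ell_\theta(c)$ on problem $c$.
Given a radius $\rho\in[0,\infty)$, its worst-case loss is
\[
 F(\theta)=\sup\bigl\{\E_R\ell_\theta:\ \KL(R\|\widehat P)\leq\rho\bigr\}.
\]
Here $\KL(R\|\widehat P)=\E_{\widehat P}[r\log r]$ if $R$ has a density $r$ with respect to $\widehat P$, where $0\log0=0$, and the divergence is infinite otherwise.

\item \textbf{Guidance.}
If $\rho>0$, round $t$ uses the calibrated tilt $R_t$ given by
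\begin{equation}
 \frac{dR_t}{d\widehat P}=\frac{e^{\beta_t\ell_{\theta_t}}}{\E_{\widehat P}\,e^{\beta_t\ell_{\theta_t}}},
 \qquad \KL(R_t\|\widehat P)=\rho.
 \label{eq:tilt}
\end{equation}
The existence of such a $\beta_t\in(0,\infty)$ is part of the idealization.
If $\rho=0$, then $\beta_t=0$ and $R_t=\widehat P$.
In both cases, the guided loss is $f_t(\theta)=\E_{R_t}\ell_\theta$.

\item \textbf{Update.}
Given $\theta_0\in\Theta$ and $\tau>0$, the next parameter is any
\begin{equation}
 \theta_{t+1}\in\argmin_{\theta\in\Theta}\Bigl\{f_t(\theta)+\frac\tau2\|\theta-\theta_t\|^2\Bigr\}.
 \label{eq:update}
\end{equation}
\end{enumerate}

\paragraph{Output.}
After $T$ rounds the procedure returns $\theta_T$, whose worst-case loss we compare with $F^\star=\min_\Theta F$.

\section{Convergence of guided development}
\label{sec:method}

\subsection{Descent and convergence rate}

The following conditions are those of \citet[Assumption~2]{li2026gav}.

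\begin{assumption}
\label{ass:main}
(i)~$F$ is a convex function on the nonempty compact convex set $\Theta$.

(ii)~There are finite constants $B,G\geq0$ such that, for all $c$ outside a single $\widehat P$-null set and all $\theta,\theta'\in\Theta$, we have $|\ell_\theta(c)|\leq B$ and $|\ell_\theta(c)-\ell_{\theta'}(c)|\leq G\|\theta-\theta'\|$.
\end{assumption}

Averages and suprema preserve the bounds in~(ii).
Hence $f_t$ and $F$ are continuous, and the minima above exist.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass:main} hold, let $\beta_t\leq\bar\beta<\infty$ in every round, and let $\tau\geq\bar\beta G^2$.
Then the sequence $(F(\theta_t))_{t\geq0}$ is nonincreasing, and
\begin{equation}
 F(\theta_T)-F^\star\leq\frac{2\tau\diam(\Theta)^2}{T+3}
 \qquad\text{for all }T\geq1.
 \label{eq:rate}
\end{equation}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:main}.

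This contains Theorem~1 of \citet{li2026gav}, which assumes $\tau>\bar\beta G^2$ and has $T+1$ in the denominator.

The idea is to compare densities one problem at a time.
Let $p$ be the density of $R_t$, and let $r$ be the density of any law in the KL ball.
Since $R_t$ lies on the boundary of the ball, $r\log r-p\log p$ has a nonpositive integral.
The tangent to $x\log x$ at $p$ has slope $1+\log p$, which is $\beta_t\ell_{\theta_t}$ up to a constant.
The curvature of $x\log x$ lets us change this slope by any amount $z$ at a cost quadratic in $z$.
We choose $z$ to turn the old loss $\ell_{\theta_t}$ into the new loss $\ell_\theta$, and the proximal term pays the cost.

\subsection{Sharpness of the stabilization condition}

The descent claim fails if the condition on $\tau$ is weakened by any constant factor.

\begin{proposition}
\label{prop:sharp}
For every $\kappa\in(0,1)$, there is an instance satisfying Assumption~\ref{ass:main}, with $\beta_t=\bar\beta=1$ for all $t$ and $\tau>\kappa\bar\beta G^2$, in which every choice of $\theta_1$ in~\eqref{eq:update} has $F(\theta_1)>F(\theta_0)$.
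\end{proposition}
\noindent The example is in Appendix~\ref{app:sharp}.

\section{Related work}
\label{sec:related}

\paragraph{Pointwise entropy inequalities.}
The scalar inequality we use, Lemma~\ref{lem:scalar}, is known in two equivalent forms.
Optimizing it over $z$ gives
\[
 r\log\frac rp-r+p\geq\frac{3(r-p)^2}{2(2p+r)}.
\]
This bound underlies a classical proof of Pinsker's inequality, usually attributed to \citet{kemperman1969}.
\citet[Lemma~1 and Section~3]{gilardoni2006} presents it together with bounds on differences of expectations.
Optimizing instead over $r$ gives $e^{z-z^2/6}\leq1+z+z^2/3$, which \citet{delyon2009} uses for concentration inequalities.
Taylor's formula with integral remainder is also an established route to Pinsker-type bounds~\citep[Section~III]{george2024}.
Our observation is that the unoptimized inequality, with $z$ equal to the scaled change in loss, integrates directly to the estimate needed for guided development.

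\paragraph{Majorization--minimization.}
Once that estimate is available, the update minimizes a majorant of $F$.
We then follow the same route as \citet{li2026gav} and compare the next iterate with points on the segment toward a minimizer.
This argument is due to \citet{nesterov2013}, and \citet[Proposition~2.2]{mairal2013} develops it for general surrogates.
The denominator $T+3$ already appears in the proof of that proposition, and we claim no novelty for this step.
The saddle-point surrogates of \citet[Section~2.2]{mairal2013} have the same form as~\eqref{eq:update}.
They require a payoff that is differentiable and convex in the parameter and strongly concave in the adversary's variable, so they do not cover the present setting.

\section{Discussion}
\label{sec:discussion}

The convergence of guided development rests on the identity $(x\log x)''=1/x$.
Applied pointwise, this curvature bounds how much the worst-case distribution can gain by reacting to an update, and it yields the sharp stabilization threshold.
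Like the original theorem, our result concerns exact tilts and exact updates; it makes no claim about learned guidance.

\section*{AI use statement}
An AI model wrote this note, including its proofs.

\appendix

\section{Proofs}

\subsection{\texorpdfstring{Proof of Theorem~\ref{thm:main}}{Proof of Theorem 1}}
\label{app:main}

We need one inequality between real numbers.

\begin{lemma}
\label{lem:scalar}
For $p>0$, $r\geq0$, and $z\in\mathbb R$,
\begin{equation}
 r\log r-p\log p\geq(r-p)(1+\log p+z)-\frac{z^2}{2}\cdot\frac{2p+r}{3}.
 \label{eq:scalar}
\end{equation}
\end{lemma}
\noindent It is verified in Appendix~\ref{app:scalar}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $t\geq0$ and $\theta\in\Theta$. We claim that
\begin{equation}
 F(\theta)\leq f_t(\theta)+\frac\tau2\|\theta-\theta_t\|^2.
 \label{eq:majorant}
\end{equation}
If $\rho=0$, the KL ball is $\{\widehat P\}$ and $F=f_t$.
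Otherwise, take any $R$ in the ball and integrate~\eqref{eq:scalar} against $\widehat P$ with
\[
 p=\frac{dR_t}{d\widehat P},\qquad r=\frac{dR}{d\widehat P},\qquad z=\beta_t(\ell_\theta-\ell_{\theta_t}).
\]
Every term is integrable, since $\log p$ and $z$ are bounded and $\KL(R\|\widehat P)$ is finite.
By~\eqref{eq:tilt}, $1+\log p+z$ equals $\beta_t\ell_\theta$ plus a constant, and the constant drops out because $\E_{\widehat P}[r-p]=0$.
Moreover, $|z|\leq\beta_tG\|\theta-\theta_t\|$, and $(2p+r)/3$ is a probability density.
Therefore
\[
 0\geq\KL(R\|\widehat P)-\rho
 \geq\beta_t\bigl(\E_R\ell_\theta-f_t(\theta)\bigr)-\frac{\beta_t^2G^2}{2}\|\theta-\theta_t\|^2.
\]
Divide by $\beta_t$, use $\beta_tG^2\leq\tau$, and take the supremum over $R$ to obtain~\eqref{eq:majorant}.

Now apply~\eqref{eq:majorant} at $\theta_{t+1}$, where its right side is smallest.
Since $R_t$ lies in the ball, $f_t\leq F$, and so
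\begin{equation}
 F(\theta_{t+1})\leq f_t(\theta)+\frac\tau2\|\theta-\theta_t\|^2
 \leq F(\theta)+\frac\tau2\|\theta-\theta_t\|^2
 \qquad\text{for all }\theta\in\Theta.
 \label{eq:step}
\end{equation}
The choice $\theta=\theta_t$ gives descent.

For the rate, let $\theta^\star$ minimize $F$, and put $\Delta_t=F(\theta_t)-F^\star$ and $K=\tau\diam(\Theta)^2$.
By convexity, \eqref{eq:step} at $\theta=(1-\alpha)\theta_t+\alpha\theta^\star$ gives
\[
 \Delta_{t+1}\leq(1-\alpha)\Delta_t+\frac{\alpha^2K}{2},\qquad 0\leq\alpha\leq1.
\]
With $\alpha=1$ we get $\Delta_1\leq K/2$, which is~\eqref{eq:rate} for $T=1$.
If $\Delta_t\leq\alpha K$ for $\alpha=2/(t+3)$, the same $\alpha$ gives
\[
 \Delta_{t+1}\leq\alpha\Bigl(1-\frac\alpha2\Bigr)K=\frac{2K(t+2)}{(t+3)^2}\leq\frac{2K}{t+4},
\]
and~\eqref{eq:rate} follows by induction.
\end{proof}

\subsubsection{\texorpdfstring{Proof of Lemma~\ref{lem:scalar}}{Proof of Lemma 1}}
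\label{app:scalar}

\begin{proof}
By continuity we may assume $r>0$.
Put $h=r-p$ and $m_s=p+sh$, so that $m_s>0$ for $s\in[0,1]$.
Taylor's formula for $x\log x$ and the inequality $(h-zm_s)^2\geq0$ give
\begin{align*}
 r\log r-p\log p-h(1+\log p)
 &=\int_0^1(1-s)\frac{h^2}{m_s}\,ds\\
 &\geq\int_0^1(1-s)(2zh-z^2m_s)\,ds
 =zh-\frac{z^2}{2}\cdot\frac{2p+r}{3}.\qedhere
\end{align*}
\end{proof}

\subsection{\texorpdfstring{Proof of Proposition~\ref{prop:sharp}}{Proof of Proposition 1}}
\label{app:sharp}

\begin{proof}
Fix $\tau\in(\kappa,1)$.
Let $\widehat P$ be uniform on the circle $\mathbb R/2\mathbb Z$, and let $u(c)\in[0,1]$ be the distance from $c$ to $0$.
For a small $\varepsilon>0$ chosen below, set
\[
 \Theta=[0,1],\qquad\theta_0=0,\qquad\ell_\theta(c)=u(c-\theta)+\varepsilon\theta,\qquad G=1+\varepsilon.
\]
With $\beta_0=1$, the tilt $R_0$ has Lebesgue density $w=e^u/(2e-2)$.
Define $\rho=\KL(R_0\|\widehat P)>0$.
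Rotations preserve $\widehat P$, so $\beta_t=1$ is calibrated in every round and $F(\theta)=F(0)+\varepsilon\theta$.
In particular, Assumption~\ref{ass:main} holds.

Write $f_0(\theta)=g(\theta)+\varepsilon\theta$, where $g(\theta)=\int u(c-\theta)w(c)\,dc$ does not depend on $\varepsilon$.
Then
\[
 g'(\theta)=\int_{\theta-1}^{\theta}w(c)\,dc-\int_{\theta}^{\theta+1}w(c)\,dc,
 \qquad g'(0)=0,\qquad g''(0)=2w(0)-2w(1)=-1.
\]
Since $\tau<1$, some $a\in(0,1]$ satisfies $g(a)+\tau a^2/2<g(0)$.
Choose $\varepsilon$ small enough that $f_0(a)+\tau a^2/2<f_0(0)$ and $\tau>\kappa(1+\varepsilon)^2$.
Then $0$ is not a minimizer in~\eqref{eq:update} at $t=0$, so $F(\theta_1)-F(\theta_0)=\varepsilon\theta_1>0$.
\end{proof}

\end{document}
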